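# The Complexity of Approximating Loss Probabilities in Heterogeneous Hypercube Queueing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hypercube queueing model describes $N$ emergency units dispatched by preference lists. For identical units, Erlang's formula gives its loss probability. For heterogeneous units, this probability is determined by a birth-death process whose $N$ service rates are currently found by solving for all $2^N$ states. We ask whether exponential work is necessary. Fix the utilization below one, and let every service rate lie within a fraction $\delta\le 1/3$ of the mean. We give a randomized algorithm that estimates the loss probability to any relative accuracy in time $\exp(O(N\delta^2))$ times a polynomial, and within a factor $2\exp(O(N\delta^2))$ in polynomial time. For general preference lists, we prove matching lower bounds. For some $c>0$, approximation within a factor $\exp(cN\delta^2)$ is NP-hard when $\delta\ge N^{-1/2+\alpha}$ with $\alpha>0$. Under the randomized gap exponential time hypothesis, it requires time $\exp(\Omega(N\delta^2))$ when $N\delta^2/\ln N\to\infty$. Under this hypothesis, the threshold for efficient approximation is therefore a heterogeneity of order $\sqrt{\ln N/N}$.

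*Key words:* hypercube queueing model, heterogeneous servers, birth-death process, rare-event simulation, hardness of approximation

## 1. Introduction

The probability that no unit is available is a basic measure of an emergency service system. In the spatial hypercube queueing model of Larson (1974), each call takes the first free unit on the preference list of its demand node. If all units have the same service rate, the lists do not affect the number of busy units, and this probability is given by Erlang's loss formula.

Hua et al. (2026) recently studied the model with heterogeneous service rates. They group the states with $n$ busy units into a layer and represent the layers as a birth-death process with service rates $\mu(1),\dots,\mu(N)$. Their conditional probability update (CPU) algorithm finds these rates together with the distribution inside every layer, using $O(2^NN)$ operations per sweep. Their convergence theorem is stated under an assumption that limits the heterogeneity. They observe that an exponential cost is unavoidable because the full solution has $2^N$ entries.

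The birth-death process, however, has only $N$ unknown rates, and these determine the loss probability. This raises the question studied here. *Can the loss probability be obtained without solving the hypercube, and how much heterogeneity can an efficient method tolerate?*

The approximation methods of Larson (1975), Jarvis (1985), and Budge et al. (2009) avoid the exponential state space and continue to be extended (Lin et al. 2026), but they come without bounds on the relative error. Rare-event simulation methods with provable efficiency exist for infinite-server queues (Szechtman and Glynn 2002) and for loss systems with identical servers (Blanchet and Lam 2014). On the negative side, Louth et al. (1994) proved that blocking probabilities in loss networks are hard to compute and to approximate. Their calls hold several resources at once. In the hypercube model, a call needs one unit and accepts any of them, so their result does not apply.

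We show that, at any fixed utilization below one, the answer is governed by $N\delta^2$, where $\delta\le1/3$ bounds the relative deviation of each service rate from the mean. Theorem 1 gives a randomized approximation scheme whose running time is $\exp(O(N\delta^2))$ times a polynomial. It covers the loss probability and the probability of every layer at or above the offered load. In polynomial time, the method comes within a factor $2\exp(O(N\delta^2))$.

Theorem 2 shows that both exponents are optimal up to constants, under standard complexity assumptions. In particular, for any fixed $\delta>0$, however small, the loss probability is NP-hard to approximate within a factor exponential in $N$. This holds with three distinct service rates, and even though the chain mixes in time $O(\ln N)$. To the best of our knowledge, neither bound was previously known. The lower bounds concern relative error, exponentially small probabilities, and general preference lists.

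Section 2 states the model and relates its layer probabilities to a generating function. Section 3 develops the algorithm, Section 4 gives the lower bound, and Section 5 concludes. The main text contains proof sketches, and the E-Companion contains the complete proofs.

## 2. The Spatial Hypercube Queueing Model

We describe the model in Section 2.1 and embed it in a system without losses in Section 2.2.

### 2.1. Model

There are $N\ge2$ units and $J$ demand nodes. Calls arrive as a Poisson process with rate $\lambda$, and each comes from node $j$ with probability $f_j$. Every node has a fixed preference list that ranks all units. A call takes the first free unit on its list and is lost if there is none. Unit $i$ has exponential service times with rate $\nu_i$.

We choose the time unit so that $\sum_i\nu_i=N$. Then $\lambda=\rho N$, where the utilization $\rho\in(0,1)$ is a fixed rational number. The model has *heterogeneity at most* $\delta$ if $|\nu_i-1|\le\delta$ for all $i$. We assume $0<\delta\le1/3$ throughout.

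Let $p(n)$ be the steady-state probability that $n$ units are busy, so that $p(N)$ is the loss probability. Let $\mu(n)$ be the mean total service rate given that $n$ units are busy. The birth-death formulation of Hua et al. (2026) is the first relation in

$$\lambda\,p(n-1)=\mu(n)\,p(n),\qquad |\mu(n)-n|\le\delta\min(n,N-n).\tag{1}$$

The second follows by summing the rates of either the busy or the free units. Consequently,

$$\frac1{p(N)}=\sum_{n=0}^N\ \prod_{j=n+1}^N\frac{\mu(j)}{\lambda}.\tag{2}$$

Erlang's formula replaces $\mu(j)$ by $j$ and is thus correct within a factor $\exp(O(N\delta))$.

### 2.2. Model Reformulation

An *open system* has finitely many units, with total rate at most $N$, and finitely many infinite pools of identical servers. All service rates lie in $[1-\delta,1+\delta]$, and the total arrival rate is $\lambda$. Each preference list is a sequence of distinct units followed by one infinite pool.

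The *extended system* of a hypercube model is the open system obtained by appending an infinite pool of rate-one servers to every list. This does not affect the $N$ units. Let $X$ be the number of busy units and $Y$ the total number of calls in service. For an integer $n$ with $\lambda\le n\le N$, define

$$\theta=n/\lambda,\qquad Z=\mathbb E\,\theta^{Y},\qquad \varphi(x)=\frac{x}{1-x}+\ln(1-x),$$

where the expectation is taken in steady state. The power series of $\varphi$ gives $x^2/2\le\varphi(x)\le x^2$ on $[0,1/3]$.

**Proposition 1 (Reformulation).** *Let $0\le\delta'\le\delta$. Suppose that in every state of the extended system with $j$ calls, the total service rate differs from $j$ by at most $\delta'\max(j,n)$. Then, with $\Gamma=5Ne^{N\varphi(\delta')}$,*

$$\theta^np(n)\le Z\le 2N\Gamma^2\,\theta^np(n).$$

*For $n=N$, the factor $\Gamma^2$ can be replaced by $\Gamma$.*

The hypothesis always holds with $\delta'=\delta$. The proof is in §EC.1.1.

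## 3. Algorithm and Error Analysis

Section 3.1 presents the algorithm. Sections 3.2 and 3.3 analyze its error and its running time.

### 3.1. TPS Algorithm

Start an open system empty at time $-T$ and run it until time $0$. Write $Z_T=\mathbb E\,\theta^{Y_0}$, and define

$$\theta_\nu(t)=1+(\theta-1)e^{\nu t},\qquad t\le0.$$

This is the expected factor contributed to $\theta^{Y_0}$ by a call that occupies a server of rate $\nu$ at time $t$.

Let $\mathbb Q$ be the law under which calls arrive from node $j$ at rate $\lambda f_j\theta_1(t)$, and a busy server of nominal rate $\nu$ finishes at rate $\nu/\theta_\nu(t)$. Dispatching is unchanged. For identical servers, this is the exponential tilting of an infinite-server queue (see Szechtman and Glynn 2002). Define

$$W=\prod_{\text{calls}}\frac{\theta_\nu(t)}{\theta_1(t)},\qquad Z^\circ=\exp\big(\lambda(\theta-1)(1-e^{-T})\big),\qquad B=(\lambda+N)(\theta-1)^2\frac{\delta^2}{1-\delta^2}.\tag{3}$$

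In the product, $t$ is the arrival time of a call and $\nu$ is the nominal rate of the server that it takes.

> **Algorithm 1: Tilted Path Sampling (TPS)**
>
> 1. **Input:** A hypercube model, a layer $n\ge\lambda$, and a tolerance $\epsilon\in(0,1)$.
> 2. **Initialize:** Set $\theta=n/\lambda$, $\Gamma=5Ne^{N\varphi(\delta)}$, and $T=\lceil2\ln(8N^2\Gamma^2\rho^{-N}/\epsilon)\rceil$.
> 3. Simulate $\lceil64N^2\Gamma^4e^B/\epsilon^2\rceil$ independent paths of the extended system under $\mathbb Q$.
> 4. For each path, record $Z^\circ\,W\,\theta^{-Y_0}\,\mathbb 1\{X_0=n\}$.
> 5. **Output:** The average of the records.

### 3.2. Error Analysis

The analysis uses two properties of open systems. The first limits the influence of one call. Let $u_t(x)$ be the expectation of $\theta^{Y_0}$, under the original law, given state $x$ at time $t$.

**Lemma 1 (One Extra Call).** *If $x'$ is $x$ with one additional call, then*

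$$\theta_{1+\delta}(t)\le u_t(x')/u_t(x)\le\theta_{1-\delta}(t).$$

*The ratio equals $\theta_\nu(t)$ if the additional call is in an infinite pool of rate $\nu$. Moreover, in the extended system,*

$$|\mathbb P(X_0=n)-p(n)|\le2Ne^{-T/2},\qquad Z_T\le Z\le Z_T\exp(2Ne^{-T/2}).\tag{4}$$

The second property controls the weight $W$.

**Lemma 2 (Change of Measure).** *For every nonnegative function $F$ of the path, $\mathbb E[\theta^{Y_0}F]=Z^\circ\,\mathbb E_{\mathbb Q}[WF]$. The normalized weight $L=W/\mathbb E_{\mathbb Q}W$ satisfies*

$$\mathbb E_{\mathbb Q}L^2\le e^B,\qquad \mathbb E_{\mathbb Q}L^{-1}\le e^B.$$

**Proof** (Sketch): An extra call can displace later calls, but the two systems never differ by more than one busy server. This difference disappears at a rate between $1-\delta$ and $1+\delta$, which gives Lemma 1. It follows that the transition rates of $\mathbb Q$ are within relative distance $O(\delta)$ of those of the law tilted exactly by $\theta^{Y_0}$. These differences enter the second moment of $L$ only through their squares. See §EC.1.2 and §EC.1.3. ∎

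**Theorem 1 (Upper Bound).** *There is a constant $C$, depending only on $\rho$, such that the following hold for every model with heterogeneity at most $\delta\le1/3$ and every layer $n\ge\lambda$.*

1. **(Arbitrary Accuracy).** *With probability at least $3/4$, Algorithm 1 returns $p(n)$ with relative error at most $\epsilon$. Its expected running time is $e^{CN\delta^2}\operatorname{poly}(N,J,1/\epsilon)$.*
2. **(Polynomial Time).** *In expected time $\operatorname{poly}(N,J)$, one can compute a number that is within a factor $2e^{CN\delta^2}$ of $p(n)$ with probability at least $3/4$.*

The proof is in §EC.1.4. By (1), part 1 also provides the birth-death rates $\mu(n)$ for $n\ge\lambda+1$.

### 3.3. Complexity Analysis

A path contains at most $NT$ calls on average, where $T=O(N+\ln(1/\epsilon))$. Each call takes $O(N+J)$ operations, and the state space is never enumerated.

We count arithmetic operations, elementary functions, and uniform variates at unit cost. Polynomially many bits suffice to implement them. Indeed, all assignments are determined by the order of the event times, whose intensities are polynomially bounded. Rounding therefore changes this order only with exponentially small probability, and otherwise it changes $W$ by an exponentially small relative amount.

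For the loss probability, Proposition 1 allows $\Gamma^2$ in place of $\Gamma^4$ in step 3. The exponential part of the running time is then $\exp(B+2N\varphi(\delta))$. For $\delta=0.2$, it is at most $1.42^N$, $1.13^N$, and $1.07^N$ at $\rho=0.3$, $0.5$, and $0.7$, respectively. At $\rho=0.1$, it exceeds $2^N$. These figures are values of the proved bound, and we report no timing experiments.

## 4. A Matching Lower Bound

Section 4.1 builds a hypercube model from a graph. Section 4.2 evaluates its loss probability, and Section 4.3 derives the lower bounds.

### 4.1. Construction

Let $G$ be a graph with $g$ vertices and maximum degree at most $d\ge1$. Let $\tau(G)$ be the size of its smallest vertex cover. Following the reduction of Karp (1972) to feedback arc set, form a directed graph $H$ with two vertices $w^-,w^+$ and an arc $(w^-,w^+)$ for each vertex $w$ of $G$. For each edge $\{w,z\}$, add the arcs $(w^+,z^-)$ and $(z^+,w^-)$. Then $H$ has $m\le(d+1)g$ arcs.

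The construction has rational constants $a\in(\rho,1)$, $K>0$, and $\eta>0$. Given $N$ and $\delta$, put

$$k=\lceil K/\delta\rceil,\qquad M=k^2,\qquad h=\lceil N\delta^{2/3}\rceil,\qquad n=N-4h,\qquad\theta=n/\lambda,$$

and suppose that $g=\lfloor\eta N/M\rfloor$. The units form the groups in Table 1.

**Table 1. Groups of Units.**

| Group | Number of groups | Units per group | Service rate |
|---|---|---|---|
| Timer | One per vertex of $H$ | $M$ | $1$ |
| Race pool | One per arc of $H$ | $k$ | $1$ |
| Slow depot | One | $s=\lceil g(a\theta-1)M\rceil+h$ | $1-\delta$ |
| Fast depot | One | $s$ | $1+\delta$ |
| Reserve | One | All remaining units | $1$ |

Each vertex of $H$ has $d$ *slow nodes* and $d$ *fast nodes*, each with arrival rate $aM/(2d)$. The race pool of an arc $(u,v)$ is assigned to one fast node of $u$ and one slow node of $v$. No node receives more than one race pool.

Each of these nodes lists the timer of its vertex first, then its race pool if it has one, and then the depot of its own type. One further node has arrival rate $\lambda_0=\lambda-2gaM$ and lists the reserve first. All lists continue with the remaining units in any order. The service rates sum to $N$, so the utilization is exactly $\rho$.

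### 4.2. Loss Probability of the Construction

**Proposition 2 (Reduction).** *There is a constant $C$, depending only on $\rho$ and $d$, with the following property. For every $R_0\ge1$, one can choose $a,K,\eta$, a constant $R\ge R_0$, and a rational $\delta_0\in(0,1/3]$ so that, whenever $\delta\le\delta_0$ and $g\ge\ln N$, the construction is a valid model with $J\le N$ and*

$$\left|\ \ln p(N)-\ln\frac{e^{-\lambda}\lambda^N}{N!}-R\,\big(m-2\tau(G)\big)\right|\le Cg.\tag{5}$$

**Proof** (Sketch): The argument has four steps.

(i) Proposition 1 and Lemma 2 reduce the problem to evaluating $\mathbb E_{\mathbb Q}W$.

(ii) The margin $h$ allows the depots and the reserve to be replaced by infinite pools.

(iii) Under $\mathbb Q$, the timers fill at nearly the same time, in a random order. If the timer of $u$ fills sufficiently before that of $v$, the race pool of $(u,v)$ absorbs calls bound for the fast depot. In the opposite order, it absorbs calls bound for the slow depot. These outcomes multiply $W$ by about $e^R$ and $e^{-R}$, respectively.

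(iv) For large $R$, the expectation is dominated by orders with few backward arcs. The least possible number of backward arcs is $\tau(G)$.

The complete proof is in §EC.2.1 to §EC.2.4. ∎

### 4.3. Complexity Analysis

We use the following known facts. There are constants $d$ and $\epsilon_0>0$ for which it is NP-hard to estimate $\tau(G)$ within $\epsilon_0g$ on graphs of maximum degree at most $d$ (Papadimitriou and Yannakakis 1991, Arora et al. 1998). The reduction from gap 3-SAT produces a number of vertices linear in the number of clauses.

The *randomized gap exponential time hypothesis* (Gap-ETH; Dinur 2016, Manurangsi and Raghavendra 2017) concerns 3-SAT formulas with $r$ variables and $O(r)$ clauses. It asserts that, for some $c',\epsilon'>0$, no randomized algorithm running in time $O(2^{c'r})$ distinguishes satisfiable formulas from those in which every assignment violates a fraction $\epsilon'$ of the clauses. For suitable $d,\epsilon_0,c_0>0$, it therefore rules out time $O(e^{c_0g})$ for the vertex cover problem above.

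**Theorem 2 (Lower Bound).** *For every rational $\rho\in(0,1)$, there is $c>0$ with the following property. Let $\delta=\delta(N)\in(0,1/3]$ be rational, nonincreasing, and computable in time $\operatorname{poly}(N)$. Consider approximating $p(N)$ within a factor $e^{cN\delta^2}$ for models with utilization $\rho$, heterogeneity at most $\delta$, at most $N$ nodes, and at most three distinct service rates.*

1. **(NP-Hardness).** *If $\delta\ge N^{-1/2+\alpha}$ for some $\alpha>0$ and all large $N$, this problem is NP-hard.*
2. **(Optimal Exponent).** *If $N\delta^2/\ln N\to\infty$, then under randomized Gap-ETH, no randomized algorithm solves it with probability $3/4$ in time $e^{cN\delta^2}\operatorname{poly}(N)$.*

The proof is in §EC.2.5. Combining the two theorems with (2) gives the following.

**Corollary 1 (Heterogeneity Threshold).** *Let $\rho$, $c$, and $\delta(N)$ be as in Theorem 2.*

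1. *The loss probability has a fully polynomial randomized approximation scheme if $\delta=O(\sqrt{\ln N/N})$. Under randomized Gap-ETH, it has none if $\delta/\sqrt{\ln N/N}\to\infty$.*
2. *Both parts of Theorem 2 also hold for the problem of computing all the birth-death rates $\mu(1),\dots,\mu(N)$ within a factor $e^{c\delta^2}$.*

**Remark 1.** Suppose that there are $b\le\infty$ waiting places, and let $S=\sum_{i=0}^b\rho^i$. By Proposition 2 and Remark 1 of Hua et al. (2026), all units are busy with probability $Sp(N)/(1+(S-1)p(N))$, where $p(N)$ refers to the zero-queue system. This is within a factor $1/(1-\rho)$ of $p(N)$, and the formula does not enlarge relative errors. Both theorems therefore extend to this probability.

## 5. Conclusion

The birth-death formulation summarizes a heterogeneous hypercube model in $N$ numbers, but these numbers are hard to compute even approximately. At fixed utilization below one, $\exp(O(N\delta^2))$ times a polynomial suffices to approximate the loss probability, and this exponent is optimal under randomized Gap-ETH. For fixed heterogeneity, the hypothesis thus implies that exponential time is needed even when only this one probability is wanted.

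The constant $c$ is very small, so the lower bound says little about fleets of practical size. Theorem 1 does not cover layers below the offered load. Any preference lists can be realized by nearest-unit dispatch on a network with node-to-unit travel times in $[1,2]$, but we do not know whether hardness persists in the Euclidean plane.

---

# E-Companion

## EC.1. Proofs for the Algorithm

### EC.1.1. Proof of Proposition 1

Let $q$ be the steady-state distribution of either $X$ or $Y$. Balancing the flow between adjacent layers gives $\lambda q(j-1)=\hat\mu(j)q(j)$, where $|\hat\mu(j)-j|\le\delta'\max(j,n)$.

Put $x=n/(1-\delta')$. For $j\ge n$,

$$\theta^{j-n}\frac{q(j)}{q(n)}=\prod_{i=n+1}^j\frac n{\hat\mu(i)}\le x^{j-n}\frac{n!}{j!}.$$

These terms sum to at most $n!\,x^{-n}e^x\le e\sqrt n\,e^{n\varphi(\delta')}$. For $j=n-l$ with $1\le l\le n$,

$$\theta^{-l}\frac{q(n-l)}{q(n)}\le\prod_{i=0}^{l-1}\Big(1+\delta'-\frac in\Big)\le\exp\Big(l\delta'-\frac{l(l-1)}{2n}\Big)\le2e^{n\delta'^2/2}.$$

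Together, these bounds give

$$\sum_j\theta^{j-n}q(j)\le\Gamma q(n).$$

Applied to $Y$, this yields $Z\le\Gamma\theta^n\,\mathbb P(Y=n)$. Applied to $X$, it yields $p(N)\le\Gamma p(n)$.

The infinite pool receives calls at average rate $\lambda p(N)$, so $\mathbb E(Y-X)=\lambda p(N)$. Hence

$$\mathbb P(Y=n)\le p(n)+\lambda p(N)\le2N\Gamma p(n),$$

and the last factor $\Gamma$ is unnecessary when $n=N$. This proves the upper bound. The lower bound follows from $Y\ge X$ and $\theta\ge1$. ∎

### EC.1.2. Proof of Lemma 1

We use a coupling with one discrepancy, as in path coupling (Bubley and Dyer 1997). Run the first system from $x$. Define the second as the first plus one tagged busy server, initially that of the additional call.

Suppose that the tag is at unit $i$, which is free in the first system. If an arrival in the first system takes another server, that server precedes $i$ on its list or $i$ is not listed. The arrival then takes the same server in the second system. If it takes $i$, then in the second system it takes the next free server on its list, and we move the tag there. A tag in an infinite pool never moves.

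Using an independent clock, remove the tag at the service rate of its current position. The second system then has the correct transition rates. Given the history of the first system, the tag survives until time $0$ with a probability $\pi\in[e^{(1+\delta)t},e^{(1-\delta)t}]$. Thus

$$u_t(x')=\mathbb E\big[\theta^{Y_0}\big(1+(\theta-1)\pi\big)\big],$$

where $Y_0$ refers to the first system. This proves the bounds on the ratio. In an infinite pool of rate $\nu$, we have $\pi=e^{\nu t}$.

To prove (4), start at time $-T$ from steady state and remove the initial calls one at a time. Their number is stochastically at most Poisson with mean $3\lambda/2$, because every service rate is at least $2/3$. Each removal changes the law at time $0$ by at most $e^{-T/2}$ in total variation. It also divides $u_{-T}$ by a factor between $1$ and $1+\theta e^{-T/2}$. Taking expectations and using $\lambda\theta\le N$ gives (4). ∎

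### EC.1.3. Proof of Lemma 2

In the likelihood ratio $d\mathbb P/d\mathbb Q$, the arrivals contribute

$$\exp\Big(\lambda\int_{-T}^0(\theta_1(t)-1)\,dt\Big)\prod_{\text{calls}}\frac1{\theta_1(t)}=Z^\circ\prod_{\text{calls}}\frac1{\theta_1(t)}.$$

Since $\nu-\nu/\theta_\nu=(\ln\theta_\nu)'$, a service that starts at time $r$ lasts beyond $t$ with $\mathbb Q$-probability

$$q_\nu(r,t)=e^{-\nu(t-r)}\,\theta_\nu(t)/\theta_\nu(r).\tag{EC.1}$$

This service therefore contributes $\theta_\nu(r)$ to the likelihood ratio if it ends before time $0$, and $\theta_\nu(r)/\theta$ otherwise. Hence $\theta^{Y_0}\,d\mathbb P/d\mathbb Q=Z^\circ W$, which is the first claim.

It follows that $L=d\mathbb P_\theta/d\mathbb Q$, where $d\mathbb P_\theta=\theta^{Y_0}d\mathbb P/Z_T$. The law $\mathbb P_\theta$ is the Doob transform that multiplies the rate of each transition $x\to y$ by $u_t(y)/u_t(x)$.

Let $\Delta(t)=\theta_{1-\delta}(t)-\theta_{1+\delta}(t)$. For a given transition, let $\gamma$ and $\tilde\gamma$ be its rates under $\mathbb Q$ and $\mathbb P_\theta$, and let $w\ge1$ be the ratio in Lemma 1. For an arrival from node $j$,

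$$\frac{(\tilde\gamma-\gamma)^2}{\gamma}=\lambda f_j\frac{(w-\theta_1)^2}{\theta_1}\le\lambda f_j\Delta^2.$$

For a completion at a unit of rate $\nu$,

$$\frac{(\tilde\gamma-\gamma)^2}{\gamma}=\nu\frac{(w-\theta_\nu)^2}{w^2\theta_\nu}\le\nu\Delta^2.$$

For a completion in an infinite pool, $\tilde\gamma=\gamma$.

If $L_t$ is the density process, the drift of $L_t^2$ under $\mathbb Q$ is $L_t^2\sum(\tilde\gamma-\gamma)^2/\gamma$, summed over the available transitions. Therefore

$$L_t^2\exp\Big(-(\lambda+N)\int_{-T}^t\Delta(r)^2\,dr\Big)$$

is a nonnegative local supermartingale that starts at one. Because $\int_{-\infty}^0\Delta^2=(\theta-1)^2\delta^2/(1-\delta^2)$, we obtain $\mathbb E_{\mathbb Q}L^2\le e^B$.

The same rate bounds hold with $\tilde\gamma$ in the denominator. Exchanging the two laws gives $\mathbb E_{\mathbb Q}L^{-1}=\mathbb E_{\mathbb P_\theta}L^{-2}\le e^B$. ∎

### EC.1.4. Proof of Theorem 1

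By Lemma 2, each record has mean $\mathbb P(X_0=n)$. Proposition 1 and $Z\ge1$ give $p(n)\ge\rho^N/(2N\Gamma^2)$. By (4) and the choice of $T$, the bias is at most $\epsilon p(n)/2$.

Each record is at most

$$Z^\circ W\theta^{-n}=\theta^{-n}Z_TL\le2N\Gamma^2p(n)L.$$

By Lemma 2, the average has variance at most $\epsilon^2p(n)^2/16$. Chebyshev's inequality proves the accuracy claim in part 1. The running time follows from Section 3.3 and $B+4N\varphi(\delta)=O(N\delta^2)$.

For part 2, if $N\delta^2\le\ln N$, apply part 1 with $\epsilon=1/2$. Otherwise, simulate one path with the same horizon and return $Z^\circ W\theta^{-n}$. Markov's inequality for $L$ and $L^{-1}$ gives $e^{-B}/8\le L\le8$ with probability at least $3/4$. By (4) and Proposition 1, the output then lies between $e^{-B}p(n)/16$ and $16N\Gamma^2p(n)$. Both factors are $\exp(O(N\delta^2))$, since $N\delta^2>\ln N$. ∎

## EC.2. Proofs for the Lower Bound

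In this section, $C$ denotes constants that depend only on $\rho$ and $d$. Put

$$\beta_0=\ln\frac{1/\rho-1}{1/a-1},\qquad R=K\beta_0(1-a).$$

Given $R_0$ and $a$, choose a rational $K$ with $R\in[R_0,R_0+1]$. As $a\downarrow\rho$, we have $\beta_0\to0$, and hence

$$K\beta_0^2\to0,\qquad K^2\beta_0^3\to0.\tag{EC.2}$$

Fix $a$ close enough to $\rho$ for the two uses of (EC.2) in §EC.2.3. Then fix $\eta=\min\{\rho/4,\ \rho^2/(128K^2)\}$, and finally take $\delta_0$ small.

The symbols $O$ and $o$ refer to $\delta\to0$ with $\rho,d,a,K,\eta$ fixed, uniformly over $N$ and $G$ with $g\ge\ln N$. We write $O_P$ and $o_P$ for their versions in $\mathbb Q$-probability. We take $T=N$. Note that

$$N\ge M\to\infty,\qquad\theta\to1/\rho,\qquad\delta k\to K,\qquad g=\Theta(N\delta^2).$$

In particular, $a\theta>1$ for small $\delta$.

The construction is valid for small $\delta$. We have $\lambda_0\ge(\rho-2\eta)N>0$ and $J=4dg+1\le N$. Since $mk=O(N\delta)=o(h)$, the size of the reserve is

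$$N-2gM-mk-2s\ \ge\ \lambda_0\theta+2h-mk-2\ \ge\ \lambda_0\theta+h.\tag{EC.3}$$

### EC.2.1. Reduction to the Expected Weight

In every state of the extended system, the total service rate differs from the number of calls by at most $\delta s$. For small $\delta$, we have $s\le2\eta N/\rho$, $n\ge N/2$, and $\eta N\delta^2\le8K^2g$. Proposition 1 thus applies with $\delta'=\delta s/n$, and

$$N\delta'^2\le16\eta^2N\delta^2/\rho^2\le g.$$

Using also (4), Lemma 2, and $\ln N\le g$, we get

$$\big|\ln p(n)-\ln\big(\theta^{-n}Z^\circ\,\mathbb E_{\mathbb Q}W\big)\big|\le Cg.$$

By Stirling's formula, $\ln(\theta^{-n}Z^\circ)$ is within $C\ln N$ of $\ln(e^{-\lambda}\lambda^n/n!)$.

For $j>n$, (1) gives $|\mu(j)-j|\le4h\delta$. Hence

$$\ln\frac{p(N)}{p(n)}=\sum_{j=n+1}^N\ln\frac\lambda j+O(\delta h^2/N).$$

The error is $O(N\delta^{7/3})=o(g)$. Therefore

$$\Big|\ln p(N)-\ln\frac{e^{-\lambda}\lambda^N}{N!}-\ln\mathbb E_{\mathbb Q}W\Big|\le Cg.\tag{EC.4}$$

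### EC.2.2. Replacing the Depots and the Reserve

Let the *ideal system* be the open system in which the two depots and the reserve are infinite pools. We show that its value of $\mathbb E_{\mathbb Q}W$ is within a factor of two of that of the extended system. All probabilities and expectations below are under $\mathbb Q$.

An *overflow* of a vertex $v$ is a call from one of its nodes that finds its timer full. In the ideal system, the timers are independent and identically distributed. Given the overflow times of $v$, the nodes of its overflows are independent and uniform among its $2d$ nodes.

For the analysis, place a copy of each overflow of $v$ in an auxiliary infinite pool of nominal rate one, with an independent service time. Let $V_v(t)$ be the number of copies present, and let $I_v(t)$ be $V_v(t)$ plus the number of busy timer units. Then $I_v$ is the occupancy of an infinite-server queue. By (EC.1), $I_v(t)$ is Poisson with mean

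$$aM\theta_1(t)\big(1-e^{-(t+T)}\big)\le a\theta M.\tag{EC.5}$$

**Number of copies.** If $V_v(t)\ge1$, let $r$ be the arrival time of the most recent copy still present at $t$. The timer was full at $r$, so

$$V_v(t)\le V_v(r)=I_v(r)-M.\tag{EC.6}$$

Sum over all arrivals that are still present at $t$ and apply the Mecke formula for Poisson processes. For $0<y=O(1/k)$, this gives

$$\mathbb E(1+y)^{V_v(t)}\le1+a\theta M(1+y)^{1-M}e^{a\theta My}\le\exp\big(y(a\theta-1)M+O(\ln k)\big).\tag{EC.7}$$

**Depot occupancy.** Let $S(t)$ be the occupancy of the depot with rate $\nu$. Only overflows of the matching type can enter it. Averaging over service times, and then over types, gives

$$\mathbb E(1+1/k)^{S(t)}\le\Big(\mathbb E\prod_r\Big(1+\frac{q_\nu(r,t)}{2k}\Big)\Big)^{2g},$$

where $r$ runs over the overflow times of one timer up to $t$.

Differentiating (EC.1) in $\nu$ shows that $q_\nu(r,t)\le q_1(r,t)+C\delta e^{-(t-r)/2}$. The product is thus at most $P_1P_2$, where

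$$P_1=\prod_r\Big(1+\frac{q_1(r,t)}{2k}\Big),\qquad P_2=\prod_r\Big(1+\frac{C\delta}ke^{-(t-r)/2}\Big).$$

With $y=1/k+1/(4k^2)$, we have $\mathbb EP_1^2\le\mathbb E(1+y)^{V_v(t)}$. Extending $P_2$ to all arrivals at the timer gives $\mathbb EP_2^2\le\exp(O(\delta M/k))=O(1)$. The Cauchy–Schwarz inequality and (EC.7) now yield

$$\mathbb E(1+1/k)^{S(t)}\le\exp\big((s-h)/k+O(g\ln k)\big).$$

Since $\ln(1+1/k)\ge1/k-1/(2k^2)$ and $N/k^2=O(g)$, Markov's inequality gives

$$\mathbb Q\big(S(t)\ge s\big)\le\exp\big(-h/k+O(g\ln k)\big).$$

The occupancy of the reserve is Poisson with mean at most $\lambda_0\theta$. By (EC.3) and the same exponential moment, the probability that it is at or above its finite capacity obeys the same bound.

**Comparison.** Let $\mathcal D$ be the event that some call is directed to a depot or to the reserve when that group already holds at least its finite capacity. The extended and ideal systems can be coupled to agree until this happens. Calls arrive at rate at most $N$ for a time $N$, so

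$$\mathbb Q(\mathcal D)\le3N^2\exp\big(-h/k+O(g\ln k)\big).$$

Here $h/k=\Theta(g\delta^{-1/3})$, while $\ln k=O(\ln(1/\delta))$, $B=O(g)$, and $\ln N\le g$. Hence $e^B\mathbb Q(\mathcal D)\le1/4$ for small $\delta$.

By Lemma 2 and the Cauchy–Schwarz inequality, $\mathbb E[L;\mathcal D]\le1/2$ in each of the two systems. Their common value of $\mathbb E[W;\mathcal D^c]$ is thus between one half of $\mathbb EW$ and $\mathbb EW$ in each. Consequently, (EC.4) also holds for the ideal system, which we use from now on.

### EC.2.3. Analysis of One Race

Give slow calls the sign $\sigma=1$ and fast calls the sign $\sigma=-1$. Put $\omega_\sigma(t)=\ln(\theta_{1-\sigma\delta}(t)/\theta_1(t))$. Taylor's theorem in $\nu$ gives

$$\Big|\omega_\sigma(t)-\sigma\delta|t|\Big(1-\frac1{\theta_1(t)}\Big)\Big|\le C\delta^2t^2e^{2t/3},\qquad|\omega_\sigma(t)|\le C\delta|t|e^{2t/3}.\tag{EC.8}$$

Only calls that enter a depot contribute to $W$. These are the overflows that no race pool admits. Hence

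$$\ln W=\sum_v\Phi_v+\sum_e\Psi_e,\qquad\Phi_v=\sum_{\text{overflows of }v}\omega_\sigma(t),\qquad\Psi_e=-\sum_{\text{admissions to pool }e}\omega_\sigma(t).$$

Define $\beta$ by $a\theta_1(-\beta)=1$, so that $\beta\to\beta_0$. Let

$$\xi_v=\frac{I_v(-\beta)-M}k,\qquad\chi(x)=\max\Big\{-1,\min\Big\{1,\frac x{2d}\Big\}\Big\},\qquad\kappa=2d+2.$$

The $\xi_v$ are independent. By (EC.5), each converges in law to a standard normal variable.

**Lemma EC.1.** *For small $\delta$, every vertex $v$ and every arc $e=(u,v)$ satisfy*

$$\mathbb E\exp(\kappa|\Phi_v|)\le e^{3\kappa},\qquad\mathbb E\exp\big(\kappa|\Psi_e-R\chi(\xi_u-\xi_v)|\big)\le e^{3\kappa}.$$

**Proof.** Let $\ell=\ln k$, and call $[t_1,t_2]=[-\beta-\ell/k,\ -\beta+\ell/k]$ the *window*. Generate the completions of each race pool unit by a Poisson clock of rate $1/\theta_1(t)\le1$, ignoring ticks while the unit is free.

*(a) Before the window.* We have $a\theta_1(t)=a+(1-a)e^{t+\beta}$. For $t\le t_1$, the mean of $I_v(t)$ is therefore at most $M-(1-a)k\ell/2$. The Poisson Chernoff bound gives $\mathbb Q(I_v(t)\ge M)\le e^{-(1-a)^2\ell^2/8}$. An overflow requires $I_v(t-)\ge M$, so

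$$\mathbb E\sum_{\text{overflows at }t<t_1}e^{t/2}\le2a\theta M\,e^{-(1-a)^2\ell^2/8}=o(1).\tag{EC.9}$$

By (EC.8), these overflows contribute $o_P(1)$ to $\Psi_e$. Also, $q_1(t,t_1)=O(e^{t/2})$. Thus, with probability tending to one, the race pool and the two auxiliary pools are empty at $t_1$.

*(b) During the window.* The number of arrivals and completions in $I_v$ is $O_P(k\ell)$, so $I_v=M+O_P(k\ell)$ throughout. The arrival rate is $M(1+O(\ell/k))$, and the completion rate is $I_v/\theta_1=aM(1+O_P(\ell/k))$. By Doob's inequality, the compensated counts are uniformly $O_P(\sqrt{k\ell})$. Therefore, uniformly for $|y|\le\ell$,

$$I_v(-\beta+y/k)-M=k\big(\xi_v+(1-a)y\big)+o_P(k).$$

When the auxiliary pool is empty at $t_1$, (EC.6) gives

$$(I_v(t)-M)^+\le V_v(t)\le\sup_{t_1\le r\le t}(I_v(r)-M)^+.$$

Only $O_P(\ell^2)$ copies finish during the window. The nodes of the overflows are independent and uniform. Hence the number of overflows from a given node of $v$ in $[t_1,-\beta+y/k]$ is, uniformly in $y$,

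$$\frac k{2d}\big(\xi_v+(1-a)y\big)^++o_P(k).$$

The same holds for $u$. Since $\xi_u,\xi_v$ are tight and $\ell\to\infty$, the race pool is offered its $k$th call of the window with probability tending to one. At that moment,

$$\big(\xi_u+(1-a)y\big)^++\big(\xi_v+(1-a)y\big)^+=2d+o_P(1).$$

If both terms are positive, their difference is $\xi_u-\xi_v$, whose absolute value is at most $2d+o_P(1)$. If only one is positive, their difference is $\pm2d+o_P(1)$, and $\xi_u-\xi_v$ has the same sign and at least the same size. In either case, among the first $k$ calls, the number of fast calls minus the number of slow calls is $k\chi(\xi_u-\xi_v)+o_P(k)$.

The pool admits all of these calls. Its clocks tick $O_P(\ell)$ times in the window, so it admits $O_P(\ell)$ other calls and has $O_P(\ell)$ free units at $t_2$. By (EC.8), $\omega_\sigma(t)=\sigma\delta\beta_0(1-a)+o(\delta)$ in the window. The window therefore contributes $R\chi(\xi_u-\xi_v)+o_P(1)$ to $\Psi_e$.

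*(c) After the window.* The number of further admissions is at most the number of free units at $t_2$ plus the number of later ticks. This is at most $2\beta_0k$ with probability tending to one. Each admission has $|\omega_\sigma|\le C\delta\beta_0$. Their total contribution is at most $CK\beta_0^2$ in absolute value, which is at most one by (EC.2).

*(d) The bound for $\Psi_e$.* Parts (a) to (c) show that $|\Psi_e-R\chi(\xi_u-\xi_v)|\le2$ with probability tending to one. Let $D_j$ be the number of ticks in $(-j-1,-j]$. These variables are independent and Poisson with means at most $k$, and

$$|\Psi_e|\le C\delta\sum_{j\ge0}e^{-j/2}(k+D_j).$$

Because $\delta k=O(1)$, every fixed exponential moment of $|\Psi_e|$ is $O(1)$. By uniform integrability, the second expectation in the lemma is at most $e^{2\kappa}+o(1)$.

*(e) The bound for $\Phi_v$.* Given the overflow times, the signs are independent and fair. The first-order terms in (EC.8) cancel, so

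$$\tfrac12\big(e^{\pm\kappa\omega_1(t)}+e^{\pm\kappa\omega_{-1}(t)}\big)\le1+C\delta^2t^2e^{2t/3}.$$

Hence $\mathbb Ee^{\kappa|\Phi_v|}\le2\,\mathbb Ee^{U_1+U_2}$, where $U_1$ and $U_2$ sum $C\delta^2t^2e^{2t/3}$ over the overflows with $t\ge-2\beta_0$ and $t<-2\beta_0$, respectively.

Extend these sums to all arrivals at the timer and use the Poisson exponential formula. This gives $\mathbb Ee^{2U_1}\le\exp(CK^2\beta_0^3)$ and shows that every fixed exponential moment of $U_2$ is $O(1)$. By (EC.9), $U_2=o_P(1)$, so $\mathbb Ee^{2U_2}\to1$. The Cauchy–Schwarz inequality and (EC.2) now give $\mathbb Ee^{\kappa|\Phi_v|}\le3$. ∎

### EC.2.4. Proof of Proposition 2

Define

$$f(x)=\sum_{(u,v)\in H}\chi(x_u-x_v),\qquad\mathcal E=\sum_v|\Phi_v|+\sum_{e=(u,v)}|\Psi_e-R\chi(\xi_u-\xi_v)|.$$

Then $|\ln W-Rf(\xi)|\le\mathcal E$.

Each arc shares an endpoint with at most $2d$ others, so the arcs split into $2d+1$ matchings. Within one matching, the terms of $\mathcal E$ are independent. The vertex terms form one more independent family. Hölder's inequality over these $\kappa$ families and Lemma EC.1 give

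$$\mathbb Ee^{\mathcal E}\le e^{3(2g+m)}\le e^{Cg}.\tag{EC.10}$$

**Upper bound.** We claim that $f(x)\le m-2\tau(G)$ for every $x$. Draw $U$ uniformly from $[0,1]$, and sort the vertices in decreasing order of $\lfloor x_v/(2d)+U\rfloor$, breaking ties uniformly at random. Score an arc $(u,v)$ as $1$ if $u$ precedes $v$, and as $-1$ otherwise. Its expected score is $\chi(x_u-x_v)$.

Every edge of $G$ gives a directed four-cycle in $H$, which must contain a backward arc. The vertices of $G$ underlying the tails of the backward arcs therefore form a vertex cover. Thus every order has at least $\tau(G)$ backward arcs, which proves the claim. By (EC.10),

$$\ln\mathbb EW\le R\big(m-2\tau(G)\big)+Cg.$$

**Lower bound.** Take a minimum vertex cover. For $w$ in the cover, set $b(w^-)=0$ and $b(w^+)=3$. For all other $w$, set $b(w^-)=2$ and $b(w^+)=1$. Then $b$ increases along the $\tau(G)$ arcs $(w^-,w^+)$ with $w$ in the cover, and it decreases along every other arc.

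Let $\mathcal A$ be the event that $\xi_v-(2d+1)b(v)\in[0,1]$ for all $v$. On this event, $f(\xi)=m-2\tau(G)$. By independence and the normal limit, $\mathbb Q(\mathcal A)\ge e^{-Cg}$ for small $\delta$. The Cauchy–Schwarz inequality gives

$$\mathbb Q(\mathcal A)^2\le\mathbb E[e^{-\mathcal E};\mathcal A]\;\mathbb Ee^{\mathcal E}.$$

Together with (EC.10), this yields

$$\ln\mathbb EW\ge R\big(m-2\tau(G)\big)-Cg.$$

The two bounds and (EC.4) prove (5), with a constant $C$ that does not depend on $R$. ∎

### EC.2.5. Proof of Theorem 2

Take $d$ and $\epsilon_0$ as in Section 4.3, and let $C$ be the constant of Proposition 2. Apply that proposition with $R_0=\max\{1,(C+2)/\epsilon_0\}$. The constant $R$ is fixed, so the explicit terms in (5) can be computed to additive error $g$ in time $\operatorname{poly}(N)$. An estimate of $\ln p(N)$ within $g$ then gives an estimate of $\tau(G)$ within $\epsilon_0g$.

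In the construction, use $\tilde\delta(N)=\min\{\delta(N),\delta_0\}$, which is at least $3\delta_0\delta(N)$. Put

$$g(N)=\big\lfloor\eta N/\lceil K/\tilde\delta(N)\rceil^2\big\rfloor.$$

Whenever $g(N)\ge1$, it is bounded above and below by constant multiples of $N\delta(N)^2$. We can therefore choose $c>0$ such that $cN\delta(N)^2\le\min\{1,c_0/2\}\,g(N)$ for these $N$. For part 1, only the bound by $g(N)$ is needed.

Since $\tilde\delta$ is nonincreasing, $g(N+1)\le g(N)+1$. In both parts of the theorem, $g(N)/\ln N\to\infty$. Given a graph with a sufficiently large number $g$ of vertices, let $N$ be the least integer with $g(N)\ge g$. Then $g(N)=g\ge\ln N$, and the model of Section 4.1 can be built in time $\operatorname{poly}(N)$. An approximation of its loss probability within a factor $e^{cN\delta^2}$ estimates $\tau(G)$ within $\epsilon_0g$.

In part 1, $N$ is polynomial in $g$, which proves NP-hardness. In part 2, $N=e^{o(g)}$. An algorithm with the stated running time would then estimate $\tau(G)$ in time $e^{c_0g/2+o(g)}$, contradicting randomized Gap-ETH. ∎
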